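\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{On the Classification of Fair Voting Schemes\\ in Consensus Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a weighted voting consensus protocol, a node draws $k$ nodes with replacement and averages their opinions. A node of weight $m$ is drawn with probability proportional to $f(m)>0$, and its opinion is weighted by $g(m)>0$. The scheme $(f,g)$ is \emph{fair} if splitting and merging never change the voting power of the nodes involved. M\"uller, Penzkofer, Camargo and Saa found the fair schemes with $g\equiv1$. We find all fair schemes, for every fixed $k\ge2$ and without regularity assumptions. For weights below one half, $f$ must be linear and $g$ constant. From one half on, $g$ is arbitrary and determines $f$. We also prove that a scheme is robust to Sybil attacks for all $k\ge1$ exactly when $f$ and $fg$ are superadditive. Finally, if a scheme is fair up to a sufficiently small error $\varepsilon$, then $\log g(m)$ and $\log(f(m)/m)$ vary by $O(\sqrt{k\varepsilon})$ on $(0,1/3]$. This order is optimal for $\varepsilon\le1/k$.
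\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
A voting consensus protocol lets a large network agree on a bit with little communication. In each round, every node asks a few random nodes for their opinions and compares the average reply with a threshold. An example is the fast probabilistic consensus (FPC) of \cite{fpc}.

When identities are free, influence has to be tied to a scarce resource, called the weight. The designer can favor heavy nodes by querying them more often, through a function $f$ of the weight, or by counting their replies more, through a function $g$. The choice matters because querying in proportion to weight sends much of the traffic to a few nodes.

\subsection{Weights and fairness}
M\"uller, Penzkofer, Camargo and Saa \cite{MPCS} call $(f,g)$ fair if neither splitting nor merging pays. Their main theorem states that $(f,1)$ is fair if and only if $f$ is the identity, up to normalization. They also show that no scheme $(1,g)$ is fair for all quorum sizes $k$ at once. This leaves open whether $g$ can compensate for a nonlinear $f$ at the quorum size that a protocol actually uses.

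Our main result, Theorem~\ref{thm:main}, answers this question for all positive $f,g$ and every $k\ge2$. No compensation is possible at weights below $1/2$, even if fairness is required only on networks of small nodes. At each weight in $[1/2,1)$, on the other hand, there is a one-parameter family of fair choices. Thus $(id,1)$ is not the only fair scheme, even among continuous nondecreasing ones. Up to normalization, it is the only one that is fair for two different quorum sizes.

We then relax the problem in three ways. If the coefficients of the replies may depend jointly on all sampled weights, fairness still forces $f$ to be linear below $1/k$, and this threshold is exact (Theorem~\ref{thm:rule}). If only robustness to Sybil attacks is required, for all $k\ge1$, the condition becomes superadditivity of $f$ and $fg$ (Theorem~\ref{thm:sybil}). If fairness is required only up to a small error, the classification is stable on $(0,1/3]$ (Theorem~\ref{thm:stab}).

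\subsection{Outline}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. The classification is proved in Section~\ref{sec:fair}. Sections~\ref{sec:sybil} and~\ref{sec:approx} treat Sybil attacks and approximate fairness. Section~\ref{sec:load} derives the consequences for the query load, and Section~\ref{sec:disc} discusses the limits of the results.

\section{Related work}\label{sec:related}
\subsection{Weighted voting consensus protocols}
The model and the definition of fairness are those of \cite{MPCS}, which is the closest work. The scheme $(id,1)$ is used for FPC in \cite{weighted}. Gutierrez, M\"uller and \v{S}ebek \cite{GMS} study a variant in which one samples until $k$ distinct nodes have appeared. They show that $(id,1)$ is then not fair in general, and give conditions for asymptotic fairness. We know of no earlier classification in which both $f$ and $g$ vary.

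The mean opinion is a self-normalized importance sampling estimator. Its bias of order $1/k$ is well studied \cite{APSS}. The idea of reducing this bias by adjusting the importance weights appears in \cite{SBH}, and the construction in Theorem~\ref{thm:stab}(b) is in that spirit.

\subsection{Fairness}
It is classical that immunity to splitting and merging forces proportional division. See \cite{ONeill,JMS} for claims problems and \cite{CPR,LS} for block rewards. We reuse the standard arguments for this in Step 2 of Theorem~\ref{thm:main} and at the start of the proof of Theorem~\ref{thm:rule}. These results say what the voting powers must be, whereas our question is which schemes produce them. A majority participant is also exceptional in \cite[Example 6]{CPR}, but there the axioms are weaker and the allocation is not proportional. For Sybil attacks on concave voting weights without sampling, see \cite{concave}.

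\section{Voting consensus protocols}\label{sec:model}
A \emph{network} is a finite list of positive weights $m_1,\dots,m_N$ with sum $1$. A \emph{voting scheme} is any pair of functions $f,g:(0,1]\to(0,\infty)$. Put
\[
S=\sum_jf(m_j),\qquad p_i=f(m_i)/S,\qquad g_i=g(m_i).
\]
In each round a node draws $J_1,\dots,J_k$ independently with law $(p_i)$ and receives their opinions $s_{J_l}\in\{0,1\}$. It updates its own opinion by comparing
\[
\eta=\frac{\sum_{l}g_{J_l}s_{J_l}}{\sum_{l}g_{J_l}}
\]
with a threshold, whose choice plays no role here.

The \emph{share} of node $i$ is the coefficient of $s_i$ in $\eta$. Its \emph{voting power} $v_i$ is its expected share. For a set $C$ of nodes, $v(C)$ and $m(C)$ denote total power and total weight. The draws are exchangeable, so
\begin{equation}\label{eq:power}
v_i=kp_ig_i\,\E\Big[\frac1{g_i+T}\Big],\qquad T=g_{J_1}+\dots+g_{J_{k-1}}.
\end{equation}
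Multiplying $f$ and $g$ by positive constants does not change the powers. We call this \emph{normalizing}.

Suppose that $g_i$ is constant outside $C$ and equals $\gamma$ times that constant on $C$. If a draw hits $C$ with probability $p$, then $v(C)$ equals
\[
\Phi_k(p,\gamma)=\E\Big[\frac{\gamma X}{\gamma X+k-X}\Big],\qquad X\sim\mathcal B(k,p).
\]
The map $p\mapsto\Phi_k(p,\gamma)$ is an increasing bijection of $[0,1]$, and $\Phi_k(p,1)=p$. For $k\ge2$ and $0<p<1$, the map $\gamma\mapsto\Phi_k(p,\gamma)$ is strictly increasing.

\section{Fairness}\label{sec:fair}
\begin{definition}[Robustness and fairness, \cite{MPCS}]
Fix $k$. Replace a node of weight $x+y$ by two nodes of weights $x,y>0$, keeping the other nodes. A scheme is \emph{robust to Sybil attacks} if the joint power of the two new nodes is never larger than the power of the old node. It is \emph{robust to merging} if that joint power is never smaller. It is \emph{fair} if it has both properties. Unless stated otherwise, these conditions range over all networks.
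\end{definition}

We first measure how $g$ distorts the odds of a class of nodes. For $0<p<1$ write
\[
\theta=\logit p=\log\frac p{1-p},\qquad \rho(\theta,\gamma)=\logit\Phi_k(p,\gamma)-\theta .
\]
Exchanging the two classes gives
\begin{equation}\label{eq:sym}
\rho(-\theta,1/\gamma)=-\rho(\theta,\gamma).
\end{equation}
Rescaling $f$ on one class shifts $\theta$ by a constant. The next lemma shows that the shift $\rho$ caused by $g$ is not constant, which is why the two cannot cancel for two different class sizes.

\begin{lemma}\label{lem:odds}
Let $k\ge2$, $\gamma>1$ and $c=k/(\gamma-1)$. Then
\begin{equation}\label{eq:odds}
\frac{k\gamma}{\gamma+k-1}\le e^{\rho}\le\gamma,
\qquad
\partial_\theta\rho\ge\frac{(k-1)p(1-p)}{(c+2+kp)^2}.
\end{equation}
Consequently, for every $\gamma\ne1$, the function $\rho$ is strictly increasing in $\theta$ and $|\rho|\le|\log\gamma|$.
\end{lemma}
\begin{proof}
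Let $Y\sim\mathcal B(k-1,p)$ and $T=k-1+(\gamma-1)Y$. For $u>0$ put $W_u=1/(u+Y)$ and $\mu(u)=\E W_u$. Applying \eqref{eq:power} to both classes gives
\[
e^\rho=\gamma\,\frac{\E[1/(\gamma+T)]}{\E[1/(1+T)]}=\gamma\,\frac{\mu(c+1)}{\mu(c)}.
\]
The bounds on $e^\rho$ follow from $k/(\gamma+k-1)\le(1+T)/(\gamma+T)\le1$.

Let $\sigma^2=(k-1)p(1-p)$ and $Y'\sim\mathcal B(k-2,p)$. Differentiating the binomial law gives, for any function $\varphi$,
\[
\partial_\theta\E\varphi(Y)=\Cov(Y,\varphi(Y))=\sigma^2\,\E[\varphi(Y'+1)-\varphi(Y')].
\]
In particular $\partial_\theta\mu(u)=1-(u+\E Y)\mu(u)$. Since $\partial_u(1/\mu)=\E W_u^2/\mu^2$, we get
\begin{equation}\label{eq:var}
\partial_\theta\rho=\frac1{\mu(c+1)}-\frac1{\mu(c)}-1=\int_c^{c+1}\frac{\Var W_u}{\mu(u)^2}\,du.
\end{equation}
By the Cauchy--Schwarz inequality,
\[
\sigma\sqrt{\Var W_u}\ge|\Cov(Y,W_u)|
=\sigma^2\,\E\Big[\frac1{(u+Y')(u+1+Y')}\Big]\ge\frac{\sigma^2\mu(u)}{u+1+kp}.
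\]
For the last step, note that the two factors decrease in $Y'$ and so have nonnegative covariance. The first has mean at least $\mu(u)$, because $Y$ stochastically dominates $Y'$. The second has mean at least $1/(u+1+kp)$ by Jensen's inequality. Inserting this bound in \eqref{eq:var} proves \eqref{eq:odds}. The claims for $\gamma<1$ follow from \eqref{eq:sym}.
\end{proof}

We can now describe all fair schemes. The case $\delta=1$ is fairness on all networks.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $\delta\in(0,1]$. A scheme $(f,g)$ is fair on the networks whose weights are all at most $\delta$ if and only if it can be normalized so that, for all $m\le\delta$,
\begin{enumerate}
\item[(i)] $f(m)=m$ and $g(m)=1$ if $m<1/2$;
\item[(ii)] $\displaystyle\Phi_k\Big(\frac{f(m)}{f(m)+1-m},\,g(m)\Big)=m$ if $1/2\le m<1$.
\end{enumerate}
In (ii), each choice of $g(m)>0$ admits exactly one $f(m)>0$. Every such scheme has $v_i=m_i$ on these networks.
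\end{theorem}
\begin{proof}
Call a weight $a$ \emph{standard} if $f(a)=a$ and $g(a)=1$. By \eqref{eq:power}, the standard nodes of a network divide their joint power in proportion to their weights.

Assume (i) and (ii). Then $v_i=m_i$ if all weights are below $1/2$, and by symmetry also in the networks $(1)$ and $(1/2,1/2)$. Any other network has exactly one node of weight $m\ge1/2$, and all its other nodes are standard. That node has power $m$ by (ii), so again $v_i=m_i$ for all $i$. This implies fairness. Equation (ii) has a unique solution $f(m)$ because $\Phi_k(\cdot,\gamma)$ is a bijection.

Conversely, assume fairness and put $r=\min\{\delta,1/(2k)\}$.

\emph{Step 1: $f$ is linear on $(0,r)$.}
Let $z=x+y<r$ with $x,y>0$. Fix some nodes of weight less than $r$ with total weight $1-2kz$. For $0\le j\le2k$, network $j$ consists of these nodes, $2k-j$ nodes of weight $z$, and $j$ pairs of nodes of weights $x,y$. Its normalizing sum is
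\[
S(j)=S(0)+j\Delta,\qquad \Delta=f(x)+f(y)-f(z).
\]
Expand the expectation in \eqref{eq:power} according to the weights of the $k-1$ drawn nodes. Each draw contributes $1/S(j)$ times an affine function of $j$. Hence there are polynomials $P,Q$ of degree at most $k-1$ with the following property. For $0\le j<2k$, a node of weight $z$ has power $P(j)/S(j)^k$ in network $j$, and a pair $x,y$ has power $Q(j)/S(j+1)^k$ in network $j+1$. Fairness gives
\[
P(j)\,S(j+1)^k=Q(j)\,S(j)^k,\qquad j=0,\dots,2k-1.
\]
Both sides have degree at most $2k-1$, so this is an identity of polynomials. If $\Delta\ne0$, then $S(j)$ and $S(j+1)$ are coprime of degree one, and $S(j)^k$ divides $P$. This forces $P=0$, although $P(0)>0$. Thus $\Delta=0$. A positive additive function on $(0,r)$ is increasing and therefore linear. We normalize so that $f(m)=m$ on $(0,r)$.

\emph{Step 2: $g$ is constant on $(0,r)$.}
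In this step all weights are below $r$, so $p_i=m_i$. We show by induction on $l$ that $g(l/n)=g(1/n)$ whenever $l/n<r$. For $l\ge2$, take one node of weight $l/n$ and $n-l$ nodes of weight $1/n$. Split the first into weights $(l-1)/n$ and $1/n$. All nodes now have the same value of $g$, so their powers equal their weights. Fairness gives
\[
\Phi_k\big(l/n,\,g(l/n)/g(1/n)\big)=l/n,
\]
and strict monotonicity in $\gamma$ completes the induction. Taking common denominators, we see that $g$ is constant on the rationals in $(0,r)$. We normalize this constant to $1$.

Now let $x\in(0,r)$ be arbitrary, let $z\in(x,r)$ be rational, and put $y=z-x$. Complete $z$ to a network with rational weights below $r$, and split $z$ into $x$ and $y$. By fairness this pair has power $z$. With probability at least $1-ky$, the node $y$ is not drawn. On that event the share of the pair is the share that $x$ would have if the node $y$ had $g$-value $1$. Hence
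\[
|z-\Phi_k(x,g(x))|\le k(z-x).
\]
Letting $z\downarrow x$ gives $\Phi_k(x,g(x))=x$, so $g(x)=1$.

\emph{Step 3: larger weights.}
Let $a\le\delta$ with $a<1$, and suppose that $a/2$ is standard. For $ja<1$, consider a network with $j$ nodes of weight $a$ whose other nodes are standard. These $j$ nodes have joint power $\Phi_k(q_j,g(a))$, where
\[
q_j=\frac{jf(a)}{jf(a)+1-ja},\qquad \logit q_j=\logit(ja)+\log\frac{f(a)}a.
\]
If $j=1$, halving the node of weight $a$ makes all nodes standard. Therefore
\begin{equation}\label{eq:one}
\Phi_k(q_1,g(a))=a,
\end{equation}
and $v_i=m_i$ for all $i$ in every network with $j=1$.

If $a<1/2$, we can also take $j=2$. Halving either node of weight $a$ leads to a network with $j=1$, so $\Phi_k(q_2,g(a))=2a$. Thus $\rho(\cdot,g(a))$ takes the value $-\log(f(a)/a)$ at both $\logit q_1$ and $\logit q_2$. These points are distinct, so Lemma~\ref{lem:odds} gives $g(a)=1$. Then $\rho=0$ and $f(a)=a$.

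Starting from $(0,r)$ and doubling repeatedly, we obtain (i). For $1/2\le a<1$ the weight $a/2$ is then standard, and \eqref{eq:one} is (ii).
\end{proof}

The values $f(1),g(1)$ never matter. For $g\equiv1$, condition (ii) reads $f(m)=m$, and we recover \cite[Theorem 1]{MPCS}. Condition (i) excludes $f\equiv1$ for each single $k\ge2$, which strengthens \cite[Theorem 2]{MPCS}.

\begin{example}\label{ex:fair}
For $k=2$ the following continuous nondecreasing scheme is fair:
\[
f(m)=\min\{m,\tfrac12\},\qquad
g(m)=\begin{cases}1,&m\le\frac12,\\[2pt]
\dfrac{3-4(1-m)^2}{1+4(1-m)^2},&m\ge\frac12.\end{cases}
\]
Indeed, for $u=1-m\le1/2$ we have $p=1/(1+2u)$ and $1+g(m)=4/(1+4u^2)$. Therefore
\[
1-\Phi_2(p,g(m))=(1-p)^2+\frac{2p(1-p)}{1+g(m)}=\frac{4u^2+u(1+4u^2)}{(1+2u)^2}=u.
\]
\end{example}

Such schemes are tuned to a single quorum size.

\begin{corollary}
A scheme is fair for two different quorum sizes if and only if $f$ is linear and $g$ is constant on $(0,1)$.
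\end{corollary}
\begin{proof}
Only necessity needs proof. The larger size gives (i). For $1/2\le m<1$, the halving argument behind \eqref{eq:one} gives $\Phi_l(p,\gamma)=m$ for both sizes $l$, with the same $p\in(0,1)$ and $\gamma=g(m)$.

We refine the use of Jensen's inequality in \cite[Theorem 2]{MPCS}. Write $\Phi_l=\E\varphi(X_l/l)$, where $X_l\sim\mathcal B(l,p)$ and $\varphi(t)=\gamma t/(\gamma t+1-t)$. Obtain $X_l$ from $X_{l+1}$ by deleting a uniformly chosen draw. Given $X_{l+1}$, the variable $X_l/l$ has mean $X_{l+1}/(l+1)$, and it is nonconstant when $0<X_{l+1}<l+1$. If $\gamma\ne1$, then $\varphi$ is strictly concave or strictly convex, so $\Phi_l$ is strictly monotone in $l$. Hence $g(m)=1$, and then $f(m)=m$.
\end{proof}

One might hope for more freedom from other ways of averaging. An \emph{averaging rule} $w$ assigns a probability vector $(w_1,\dots,w_k)$ to every sequence of $k$ weights. The node then computes $\eta=\sum_lw_l(m_{J_1},\dots,m_{J_k})s_{J_l}$. Shares, powers and fairness of $(f,w)$ are defined as before.

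\begin{theorem}\label{thm:rule}
Let $k\ge2$. If $(f,w)$ is fair for some averaging rule $w$, then $f$ is linear on $(0,1/k)$. For every $a\in[1/k,1)$ there is a fair pair $(f,w)$ with $f(a)<a$ and $f(m)=m$ for all $m\ne a$.
\end{theorem}
\begin{proof}
Assume fairness. Let $\psi(x)$ be the power of the first node in the network $(x,1-x)$. In a network of three nodes, a node of weight $x$ has power $\psi(x)$, as we see by merging the other two. Merging nodes of weights $x$ and $y$ then gives $\psi(x+y)=\psi(x)+\psi(y)$ for $x+y<1$. Since $\psi\ge0$ and $\psi(1/2)=1/2$, we have $\psi=id$. For $N\ge3$, merging and induction on $N$ give $v_i+v_j=m_i+m_j$ for all $i\ne j$. Hence $v_i=m_i$ in every network.

Let $z=x+y<1/k$. For $0\le j\le k$, take $k-j$ nodes of weight $z$, $j$ pairs $x,y$, and one node $i$ of weight $1-kz$. As before, $S(j)=S(0)+j\Delta$. Every term of $v_i$ has one draw equal to $i$ and $k-1$ free draws. Thus $S(j)^kv_i$ is given by a polynomial in $j$ of degree at most $k-1$. It agrees with $(1-kz)S(j)^k$ at $k+1$ points, so $\Delta=0$. Hence $f$ is additive, and so linear, on $(0,1/k)$.

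For the second claim, let $n$ be the largest integer with $na<1$, so that $1\le n\le k-1$. When exactly $t$ draws have weight $a$, let them divide the amount $t/k+d_t$ equally, and let the other draws divide the rest equally. Here $d_t=0$ unless $1\le t\le n$. Consider a network with $j$ nodes of weight $a$. The other nodes divide their joint power in proportion to their weights, so it suffices that the $j$ nodes have joint power $ja$. This is automatic if $ja\in\{0,1\}$. With $q_j$ as in Step 3, the remaining conditions are
\[
\sum_{t=1}^n\binom kt q_j^t(1-q_j)^{k-t}d_t=ja-q_j,\qquad j=1,\dots,n.
\]
Up to nonzero row and column factors, the matrix of this system is a Vandermonde matrix in the distinct numbers $q_j/(1-q_j)$. So there is a unique solution. It is continuous in $f(a)$ and vanishes at $f(a)=a$. For $f(a)$ slightly below $a$, all the amounts $t/k+d_t$ lie in $[0,1]$, as required.
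\end{proof}

\section{Robustness to Sybil attacks}\label{sec:sybil}
We return to schemes $(f,g)$ and keep only one half of the fairness condition. Call $\varphi$ \emph{superadditive} if $\varphi(x+y)\ge\varphi(x)+\varphi(y)$ for all $x,y>0$ with $x+y<1$. The next theorem shows that the two extreme cases $k=1$ and $k\to\infty$ control all quorum sizes.

\begin{theorem}\label{thm:sybil}
A scheme $(f,g)$ is robust to Sybil attacks for every $k\ge1$ if and only if $f$ and $fg$ are superadditive.
\end{theorem}
\begin{proof}
For $k=1$ we have $v_i=p_i$. As $k\to\infty$, the law of large numbers gives $v_i\to f(m_i)g_i/\sum_jf(m_j)g_j$. Splitting a node of weight $x+y<1$ in these two cases shows necessity.

For sufficiency, consider a splitting node of weight less than $1$, since weight $1$ is trivial. Fix the other nodes and let $S_0$ be the sum of their $f$-values. Let $V(F,G)$ be the power of one additional node with $f$-value $F$ and $g$-value $G$, and put $p=F/(F+S_0)$. We claim that
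\begin{equation}\label{eq:elastic}
F\,\partial_FV\ge G\,\partial_GV\ge0.
\end{equation}

Among $k-1$ draws, let $A$ be the sum of the $g$-values of those that hit the additional node. Let $B$ be the corresponding sum for the remaining draws, and put $T=A+B$. Let $\Gamma$ be the $g$-value of an independent draw conditioned to miss the additional node. We have $F\partial_Fp=p(1-p)$. Differentiating in the hitting probability of each of the $k$ draws gives
\begin{align*}
F\,\partial_FV&=kp(1-p)\,\E\Big[\frac{A+G}{T+G}-\frac A{T+\Gamma}\Big]\\
&=kp(1-p)\,\E\Big[\frac{GB+\Gamma A+G\Gamma}{(T+G)(T+\Gamma)}\Big].
\end{align*}
If $Z$ is the share of the additional node, then $G\partial_GV=\E[Z(1-Z)]\ge0$. We can expand either factor as a sum over the draws. By exchangeability,
\[
\E[Z(1-Z)]=kp\,\E\Big[\frac{GB}{(T+G)^2}\Big]=k(1-p)\,\E\Big[\frac{\Gamma A}{(T+\Gamma)^2}\Big].
\]
Averaging these two expressions with coefficients $1-p$ and $p$, and subtracting from $F\partial_FV$, we find
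\[
F\,\partial_FV-G\,\partial_GV=kp(1-p)\,\E\Big[\frac{G\Gamma+(G-\Gamma)D}{(T+G)(T+\Gamma)}\Big],
\qquad D=\frac{GB}{T+G}-\frac{\Gamma A}{T+\Gamma}.
\]
Since $-\Gamma\le D\le G$, the numerator is at least $\min\{G,\Gamma\}^2$. This proves \eqref{eq:elastic}. It follows that $U(F,H)=V(F,H/F)$ is nondecreasing in both arguments.

Now add two nodes of weights $x,y$ in place of the single one, and put
\[
F=f(x)+f(y),\qquad H=f(x)g(x)+f(y)g(y).
\]
Condition on which draws hit the pair and on the outcomes of the other draws. Each draw that hits the pair has mean $g$-value $H/F$, and the share of the pair is a concave function of the sum of these values. By Jensen's inequality, the pair has power at most $U(F,H)$. By superadditivity, this is at most $U(f(x+y),f(x+y)g(x+y))$, the power before splitting.
\end{proof}

For power functions the same criterion is exact at each single quorum size.

\begin{corollary}
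Fix $k\ge2$ and $\alpha,\beta\in\mathbb R$. The scheme $(m^\alpha,m^\beta)$ is robust to Sybil attacks if and only if $\alpha\ge1$ and $\alpha+\beta\ge1$.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:sybil}. For necessity, take $n$ nodes of weight $1/(n+\lambda)$ and one of weight $\lambda/(n+\lambda)$. By \eqref{eq:power}, as $n\to\infty$ the last node has power asymptotic to $k\psi(\lambda)/n$, where $\psi(\lambda)=\lambda^{\alpha+\beta}/(\lambda^\beta+k-1)$. Its two halves have joint power asymptotic to $2k\psi(\lambda/2)/n$. Hence, for all $\lambda>0$,
\[
2\le\frac{\psi(\lambda)}{\psi(\lambda/2)}=\frac{2^\alpha\lambda^\beta+2^{\alpha+\beta}(k-1)}{\lambda^\beta+k-1}.
\]
For $\beta=0$ this is the claim. Otherwise let $\lambda^\beta$ tend to $\infty$ and to $0$.
\end{proof}

The mirror image of Theorem~\ref{thm:sybil} is false: subadditivity of $f$ and $fg$ does not imply robustness to merging. Take $(f,g)=(1,id)$, $k=2$ and the network $(0.01,0.89,0.1)$. When the first two nodes merge, the power of the third drops from $299/891$ to $3/10$, so the merger pays.

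\section{Approximate fairness}\label{sec:approx}
\begin{definition}[Unfairness]
The \emph{unfairness} $\varepsilon_k(f,g)$ is the supremum of $|v(C)-m(C)|$ over all networks and all sets $C$ of nodes.
\end{definition}

For $k\ge2$ it vanishes exactly for the fair schemes, by Theorem~\ref{thm:main}. In general, no group can change its power by more than $2\varepsilon_k(f,g)$ by redistributing its weight. We write
\[
h(m)=\frac{f(m)}m,\qquad \chi(\gamma)=\frac{(\gamma-1)^2}\gamma=\chi(1/\gamma),\qquad K=2\cdot10^6.
\]
The constant $K$ has not been optimized.

\begin{theorem}\label{thm:stab}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] If $\varepsilon=\varepsilon_k(f,g)<1/K$, then for all $a,a'\in(0,1/3]$,
\begin{gather*}
\limsup_{b\to0}\chi\big(g(a)/g(b)\big)\le Kk\varepsilon,\\
\max\Big\{\Big|\log\frac{g(a)}{g(a')}\Big|,\ \Big|\log\frac{h(a)}{h(a')}\Big|\Big\}\le3\sqrt{Kk\varepsilon}.
\end{gather*}
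\item[(b)] If $1\le g\le\gamma$ and $f(m)=m\,(g(m)+k-1)/g(m)$, then $|v_i-m_i|\le m_i\,\chi(\gamma)/k$ for every node of every network.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We first show that
\begin{equation}\label{eq:slope}
\partial_\theta\rho\ge\frac{\min\{1,\chi(\gamma)/k\}}{128\cdot18^2}
\qquad\text{whenever }\tfrac18\le\Phi_k(p,\gamma)\le\tfrac78.
\end{equation}
The case $\gamma=1$ is trivial, and by \eqref{eq:sym} we may assume $\gamma>1$. Put $M=\max\{1,k/\gamma\}$. The definition of $\Phi_k$ gives $p\le\Phi_k\le\min\{k,\gamma\}p$. Hence $1-p\ge1/8$ and $kp\ge M/8$. Moreover $p\le e^\theta\le7e^{-\rho}$, so $kp\le14M$ by \eqref{eq:odds}. Lemma~\ref{lem:odds} now yields
\[
\partial_\theta\rho\ge\frac{M}{128\,(c+16M)^2}.
\]
If $\gamma\le k$, then $M\le c$ and $M/c^2=\chi(\gamma)/k$. If $\gamma>k$, then $M=1$ and $c\le2$. In both cases \eqref{eq:slope} follows.

Next we show that $f(y)\to0$ as $y\to0$. Take one node of weight $1/2$, $n=\lfloor1/(2y)\rfloor$ nodes of weight $y$, and at most one further node. The power of the first node is at least $1/2-\varepsilon$ and at most $kf(1/2)/(nf(y))$, which proves the claim.

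Fix $a\le1/3$. Let $j=\lfloor1/(3a)\rfloor$ and $x_l=lja$ for $l=1,2$, so that $1/6<x_1<x_2\le2/3$. Network $l$ consists of a set $C$ of $lj$ nodes of weight $a$, of $n_l=\lfloor(1-x_l)/b\rfloor$ nodes of weight $b$, and of at most one node of weight less than $b$. As $b\to0$, this last node appears in the sample with probability at most $k\sup_{y<b}f(y)/f(a)=o(1)$. Given that it does not appear, the expected share of $C$ is $\Phi_k(q_l,\gamma)$, where $\gamma=g(a)/g(b)$ and
\[
\theta_l=\logit q_l=\log\frac{ljf(a)}{n_lf(b)}=\logit x_l+\log\frac{h(a)}{h(b)}+o(1).
\]
Thus $|\Phi_k(q_l,\gamma)-x_l|\le\varepsilon+o(1)$. For small $b$ both values of $\Phi_k$ lie in $[1/8,7/8]$, where $\logit$ is $10$-Lipschitz. We obtain
\begin{equation}\label{eq:near}
\Big|\rho(\theta_l,\gamma)+\log\frac{h(a)}{h(b)}\Big|\le10\varepsilon+o(1),\qquad l=1,2.
\end{equation}
Since $n_1\ge n_2$, we have $\theta_2-\theta_1\ge\log2$. By the mean value theorem, $\partial_\theta\rho\le30\varepsilon+o(1)$ at some point between $\theta_1$ and $\theta_2$. The bound \eqref{eq:slope} applies there, because $\Phi_k$ increases in $p$. Therefore
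\[
\min\{1,\chi(\gamma)/k\}\le K\varepsilon+o(1).
\]
As $K\varepsilon<1$, this proves the first assertion.

We have $|\log\gamma|\le\sqrt{\chi(\gamma)}$. By \eqref{eq:near} and Lemma~\ref{lem:odds}, also $|\log(h(a)/h(b))|\le|\log\gamma|+10\varepsilon+o(1)$. Compare $a$ and $a'$ with the same $b$ and let $b\to0$. Both logarithms in the second assertion are then at most $2\sqrt{Kk\varepsilon}+20\varepsilon\le3\sqrt{Kk\varepsilon}$ in absolute value.

(b) By \eqref{eq:power},
\[
\frac{v_i}{m_i}=\frac kS\,\E\Big[\frac{g_i+k-1}{g_i+T}\Big],\qquad k-1\le T\le(k-1)\gamma.
\]
For such $T$, the function $u\mapsto(u+k-1)/(u+T)$ is nondecreasing. The quotient of its values at $\gamma$ and at $1$ is
\[
\frac{(\gamma+k-1)(1+T)}{k(\gamma+T)}\le\frac{(\gamma+k-1)(1+(k-1)\gamma)}{k^2\gamma}=1+\frac{k-1}{k^2}\,\chi(\gamma).
\]
So the ratios $v_i/m_i$ are within a factor $1+\chi(\gamma)/k$ of each other. Their mean with respect to $(m_i)$ is $1$, and the claim follows.
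\end{proof}

The order $\sqrt{k\varepsilon}$ cannot be improved for $\varepsilon\le1/k$. To see this, let $g=1$ on $(0,1/4)$ and $g=\gamma=1+\sqrt{k\varepsilon}$ elsewhere, with $f$ as in (b). The unfairness is at most $\varepsilon$. At $1/4$, the function $g$ jumps by the factor $\gamma$, and $h$ by the factor $k\gamma/(\gamma+k-1)\ge2\gamma/(\gamma+1)$. The two parts of the theorem also match for large $\gamma$.

\begin{corollary}
Let $k\ge2$. Let $g$ be monotone on $(0,1]$ and constant on $[1/3,1]$, with $\gamma=\sup g/\inf g<\infty$. Then
\[
\frac1K\min\Big\{1,\frac{\chi(\gamma)}k\Big\}\le\inf_f\varepsilon_k(f,g)\le\min\Big\{1,\frac{\chi(\gamma)}k\Big\}.
\]
\end{corollary}
\begin{proof}
For the lower bound, either $\varepsilon_k(f,g)\ge1/K$ or part (a) applies with $a=1/3$. For the upper bound, normalize $\inf g=1$ and use part (b) together with $\varepsilon_k\le1$.
\end{proof}

\section{Scalability and message complexity}\label{sec:load}
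Counting repetitions, node $i$ receives on average $kNp_i$ queries per round. For $(id,1)$, the resulting burden on heavy nodes was pointed out in \cite{MPCS}. The classification shows how far another fair scheme can relieve them.

\begin{corollary}
Let $k\ge2$. If all weights of a network are below $1/2$, every fair scheme $(f,g)$ has $p_i=m_i$. If one node has weight $m\in[1/2,1)$ and all others have weight below $1/2$, its sampling probabilities under fair schemes fill exactly the interval
\[
\big(1-(1-m)^{1/k},\ m^{1/k}\big).
\]
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:main}(i). For $0<p<1$, the range of $\Phi_k(p,\cdot)$ is $(p^k,\,1-(1-p)^k)$. Condition (ii) can be met exactly when this range contains $m$.
\end{proof}

Under a Zipf law with exponent $s$, the largest weight is $1/\sum_{n\le N}n^{-s}$. It is below $1/2$ for large $N$ whenever $s<s^*$, where $s^*\approx1.73$ solves $\zeta(s^*)=2$. In this range the loads computed in \cite{MPCS} hold for every fair scheme.

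A small tolerance changes the picture. Suppose that the nodes above some weight threshold hold total weight $x$. Put $g=1+k\varepsilon$ above the threshold and $g=1$ otherwise, and choose $f$ as in Theorem~\ref{thm:stab}(b). Then $|v_i-m_i|\le\varepsilon m_i$ in every network. Compared with $(id,1)$, the load of each heavy node is divided by
\[
x+(1-x)\,\frac{1+k\varepsilon}{1+\varepsilon}.
\]
For $k=100$, $\varepsilon=0.05$ and $x=1/2$, this factor exceeds $3.3$.

\section{Discussion}\label{sec:disc}
The threshold $1/2$ has a simple origin. A smaller weight can occur once or twice next to other nodes, and by Lemma~\ref{lem:odds} no nontrivial choice of $f$ and $g$ is correct in both cases. A weight of at least $1/2$ imposes only one equation on the two values. In networks without such a node, exact fairness therefore leaves the designer no choice of $(f,g)$.

Our results concern a fixed number of draws with replacement, all of which are answered. As in \cite{MPCS}, power is the expected share in one round. Schemes with equal powers can give $\eta$ different variances, and we make no claim about their failure rates. Three questions remain open: a criterion for robustness to merging, a criterion for robustness to Sybil attacks at a single $k\ge2$ beyond power functions, and the form of the stability bound for weights between $1/3$ and $1/2$.

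\end{document}
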